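# Shattering dimensions of noisy Clifford circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise is often credited with making quantum learning models simpler, and mixed-unitary noise compatible with a circuit class cannot increase its Rademacher complexity. In this work, we ask whether the same holds for the number of points that the class can shatter. We consider $n$-qubit Clifford circuits containing $k$ depolarizing channels and find the opposite behavior. At every noise strength short of complete depolarization, the worst-case pseudo-dimension is $\Theta(n^2+nk)$, up to exponentially large $k$. A weak depolarizing channel contributes asymptotically at least twice as much as a $T$ gate. We also give matching upper and lower bounds on the fat-shattering dimension. They show that, at inverse-polynomial margins, only weak noise increases its order of growth.

## I. Introduction

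Quantum circuits are increasingly studied as learning models [1], and the devices that run them are noisy [2]. The number of examples that a model needs depends on the statistical complexity of its function class [3]. It is therefore important to know what noise does to this complexity.

Several works measure the complexity of quantum models by their ability to shatter data. For example, Aaronson [4] bounds the fat-shattering dimension of quantum states, and Caro and Datta [5] bound the pseudo-dimension of circuits in terms of their gate count. Liang [6] studies PAC learning of noiseless Clifford circuits. Raza, Caro, Eisert, and Khatri [7] learn $n$-qubit Pauli channels online to accuracy $\gamma$ with $O(n/\gamma^2)$ mistakes, which also bounds their fat-shattering dimension.

In [8], Bu, Koh, Li, Luo, and Zhang introduce the class $\mathcal C^{(k)}_{\rm noisy}$ obtained by inserting $k$ noise channels into circuits from a class $\mathcal C$. They prove that its Rademacher complexity is nonincreasing in $k$ when the noise is compatible with $\mathcal C$. Their example of compatibility is depolarizing noise in Clifford circuits. The same convexity argument appears in recent work on boosting [9], and noise has been studied as a regularizer [10, 11]. In the other direction, García-Martín, Larocca, and Cerezo [12] show that noise can raise the rank of the quantum Fisher information matrix of a parametrized circuit.

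The Rademacher complexity responds to the size of the functions in a class as well as to their variety, and noise shrinks their size. This leaves a question that does not seem to have been asked: as $k$ grows, can $\mathcal C^{(k)}_{\rm noisy}$ fit fewer labelings, or more?

In this paper, we answer this question for the example of [8]. The pseudo-dimension grows from $\Theta(n^2)$ to $\Theta(n^2+nk)$, and so becomes exponential in $n$. At margin $\gamma$, the largest fat-shattering dimension over all noise strengths is $\Theta(n^2+n\min\{k,\gamma^{-2}\})$. At a given strength and a small margin, the contribution of the noise grows linearly in $k$, then logarithmically, and then saturates. Theorem 8 states these results and their parameter ranges.

It is classical that taking a convex hull can increase a shattering dimension [13]. Noisy circuits, however, realize only special convex combinations, with weights fixed by the noise. Our bounds determine how much of the increase survives this restriction.

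## II. Methods

We use the model of [8]. An input $\vec x$ is encoded in an $n$-qubit pure state $|\psi(\vec x)\rangle$. A circuit $C$ and a fixed observable $H$ with $\|H\|\le1$ define
$$f_C(\vec x)=\operatorname{Tr}\big[C(|\psi(\vec x)\rangle\langle\psi(\vec x)|)H\big],\qquad \mathcal F\circ\mathcal C=\{f_C:C\in\mathcal C\}.$$
We write $H=\sum_P\alpha_PP$ in the Pauli basis and identify Pauli operators, up to phase, with vectors in $\mathbb F_2^{2n}$. The noise is
$$D_\epsilon(\rho)=(1-3\epsilon)\rho+\epsilon(X\rho X+Y\rho Y+Z\rho Z),\qquad 0<\epsilon<\tfrac14,$$
and we set $\lambda=1-4\epsilon$. The class $\mathcal C^{(k)}_{\rm noisy}$ consists of all $n$-qubit Clifford circuits with exactly $k$ copies of $D_\epsilon$ inserted.

**Definition 1 (Shattering).** A function class *$\gamma$-shatters* $\vec x_1,\dots,\vec x_m$ if there are levels $h_1,\dots,h_m$ such that, for each $y\in\{\pm1\}^m$, some $f$ in the class satisfies
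$$y_i\big(f(\vec x_i)-h_i\big)\ge\gamma\quad\text{for all }i.$$
The largest such $m$ is the *fat-shattering dimension* $\mathrm{fat}_\gamma$. Its supremum over $\gamma>0$ is the *pseudo-dimension*.

Let $V_\gamma=V_\gamma(n,k,\epsilon)$ be the maximum of $\mathrm{fat}_\gamma(\mathcal F\circ\mathcal C^{(k)}_{\rm noisy})$ over encodings and observables. Let $V_0$ be the corresponding maximum of the pseudo-dimension.

As in [8], one of our bounds involves $\|\vec\alpha\|_1$. We write $V^*_\gamma$ for the maximum restricted to observables with $\|\vec\alpha\|_1\le1/\gamma$. Since $\|\vec\alpha\|_1\le2^n$ always holds, $V^*_\gamma=V_\gamma$ for $\gamma\le2^{-n}$.

Throughout, $\log$ has base two and $n$ exceeds an absolute constant. Implied constants are absolute unless we say otherwise.

There are at most $2^{2n^2+3n}$ Clifford channels. By the monotonicity result of [8] and Massart's finite-class bound, the Rademacher complexity on any $m$ points satisfies
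$$R_S(\mathcal F\circ\mathcal C^{(k+1)}_{\rm noisy})\le R_S(\mathcal F\circ\mathcal C^{(k)}_{\rm noisy})=O(n/\sqrt m).\tag{1}$$
A $\gamma$-shattered sample has $R_S\ge\gamma$, so Eq. (1) gives $V_\gamma=O(n^2/\gamma^2)$. To go further, we use a standard normal form.

**Proposition 2.** *The channels in $\mathcal C^{(k)}_{\rm noisy}$ are exactly those of the following form: a Clifford unitary $U$, followed by $k$ channels, of which the $j$-th applies each of $Q_j$, $Q_j'$, $Q_jQ_j'$ with probability $\epsilon$. Here $(Q_j,Q_j')$ are arbitrary anticommuting pairs of Pauli operators. Moreover,*
$$f_C(\vec x)=\sum_P\alpha_P\,\lambda^{w(P)}\langle\psi(\vec x)|U^\dagger PU|\psi(\vec x)\rangle,\tag{2}$$
*where $w(P)$ counts the indices $j$ for which $P$ anticommutes with $Q_j$ or $Q_j'$.*

*Proof.* Move each noise channel to the end of the circuit. This conjugates its operators $X,Z$ into an anticommuting pair. Conversely, every such pair is Clifford-conjugate to $(X_1,Z_1)$. The adjoint of the $j$-th channel fixes $P$ if $P$ commutes with both members of the pair, and multiplies it by $\lambda$ otherwise. ∎

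In particular, all the noise may be placed on one fixed qubit, with only the Clifford gates varying.

## III. Results

### A. Upper bound

Counting the normal forms gives the first bound.

**Proposition 3.** $V_0\le2n^2+3n+4nk$.

*Proof.* Each pair has at most $2^{4n}$ choices, and shattering $m$ points takes $2^m$ functions. ∎

At a positive margin, Pauli operators that meet many noise channels can be discarded. The rest are controlled by a basis of low-weight vectors, an idea related to code sparsification [14].

**Proposition 4.** *Let $0<\gamma\le1/2$ and $d=\ln(1/\gamma)/\epsilon$. For every $k$,*
$$V^*_\gamma=O\Big(n^2+nd\log\big(1+\min\{k/d,\,n\}\big)\Big).$$

*Proof.* Let $E$ be the span of $\{P:w(P)\le d\}$, and choose a basis $P_1,\dots,P_N$ of $E$ from this set. Restricting the sum in Eq. (2) to $E$ changes $f_C$ by at most $\|\vec\alpha\|_1\lambda^d\le\gamma^3<\gamma$. Functions realizing different labelings of a $\gamma$-shattered set therefore have different truncations. It suffices to count these.

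Form the $N\times k$ table whose $(l,j)$ entry, in $\mathbb F_2^2$, records the commutation of $P_l$ with $Q_j$ and $Q_j'$. By linearity, the table determines $w$ on $E$. A truncation is thus specified by the table, the basis, and $U$. The last two have $2^{O(n^2)}$ choices.

Each row has at most $d$ nonzero entries. With $z=d/(d+k)$, the number of possible rows is
$$\sum_{i\le d}\binom ki3^i\le z^{-d}(1+3z)^k\le(1+k/d)^{4d},$$
where we used $x/(1+x)\le\ln(1+x)$. Since $N\le2n$, there are at most $(1+k/d)^{8nd}$ tables.

Alternatively, note that $w$ is unaffected by zero columns and by the order of the columns. List the at most $2nd$ nonzero entries column by column. For each entry, record its row, its value, and whether it ends its column. There are at most $(12n+1)^{2nd}$ such lists. The smaller of the two counts gives the claim. ∎

For a general observable, $\|\vec\alpha\|_1$ can be exponential, and this truncation is no longer accurate. The next bound holds for all observables.

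**Theorem 5.** *Let $0<\gamma\le1$ and $t=\lceil\log(8/\gamma^2)\rceil$. For every $k$,*
$$V_\gamma\le6(2n^2+3n)+12n\sum_{i\le r}\binom ti.\tag{3}$$
*One may always take $r=t$, which gives $V_\gamma=O(n^2+n/\gamma^2)$. If $\epsilon\le1/8$, one may take $r=\lceil\log(t/\epsilon)\rceil+1$.*

The proof is in Appendix A. The case $r=t$ is Maurey's sampling argument [15]. For the second case, we replace independent samples of the error by pairwise independent ones [16], generated by a polynomial of low degree. Reed–Muller codewords similarly stand in for independent noise in [17].

### B. Lower bound

The term $n^2$ comes from the Clifford gates alone.

**Proposition 6.** *For every $k$ and $\epsilon$, some encoding and observable with $\|\vec\alpha\|_1\le n$ give $\mathrm{fat}_1\ge\lfloor n/3\rfloor^2$.*

*Proof.* Let $N=\lfloor n/3\rfloor$. Use an index register, two $N$-qubit registers, and a spare qubit that receives all the noise. For $A\in\mathbb F_2^{N\times N}$, the map $|u,v\rangle\mapsto|u,v+Au\rangle$ is Clifford. Encode $(i,j)$ as $|i\rangle|e_j,0\rangle$ and take $H=\sum_i|i\rangle\langle i|\otimes I\otimes Z_i$. Then $f_C(i,j)=(-1)^{A_{ij}}$. ∎

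The next construction uses only circuits with $U=I$. Without noise, they would all compute the same function.

**Proposition 7.** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and $B\ge2$ be powers of two such that*
$$B^2K\le k,\qquad(B+1)\log(BK)\le3n/4.$$
*Then some computational-basis encoding and diagonal observable with $\|\vec\alpha\|_1\le nBK\log B$ give*
$$\mathrm{fat}_\gamma\ge c\,nBK\log B\qquad\text{whenever}\qquad\gamma\le c\,\epsilon\sqrt K\,\lambda^{2BK}.\tag{4}$$

The proof is in Appendix B. Combining these bounds gives our main result.

**Theorem 8.** *The following estimates hold.*

*(i) For every $0<\epsilon<1/4$ and $k\le2^{n/4}$,*
$$V_0=\Theta(n^2+nk).$$

*(ii) For every $0<\gamma\le1$ and $k\le2^{n/4}$,*
$$\sup_\epsilon V_\gamma=\Theta\big(n^2+n\min\{k,\gamma^{-2}\}\big).$$

*(iii) For $\epsilon\le1/8$, $0<\gamma\le(\epsilon/n)^2$, and $k\le2^{\sqrt n}$, with $d=\ln(1/\gamma)/\epsilon$,*
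$$V^*_\gamma=\Theta\Big(n^2+nd\log\big(1+\min\{k/d,\,n\}\big)\Big).$$

The proof is in Appendix C. In part (iii), each of the first $d$ noise channels contributes about $n$. The contribution then grows logarithmically until $k\approx nd$, after which further noise changes it by at most a constant factor.

Two examples sharpen part (i).

***Example 1*** (Comparison with $T$ gates). Let $\epsilon\le1/(10k^2)$, $k/n\to\infty$, and $\log k=o(n)$. We claim that
$$V_0=(4+o(1))\,nk.\tag{5}$$

Proposition 3 gives the upper bound. For the lower bound, use a spare qubit $0$, an index register, an address register, and $N=n-O(\log nk)$ data qubits. Write $j=1,\dots,k$ in binary, and set $a_j=(j,0)$ and $a_j'=(0,j)$. For arbitrary Pauli operators $R_j,R_j'$ on the data qubits, take $U=I$ and
$$Q_j=X_0\otimes X^{a_j}\otimes R_j,\qquad Q_j'=S_j\otimes X^{a_j'}\otimes R_j',$$
where $S_j\in\{I,Z_0\}$ is chosen to make the pair anticommute.

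An input is a pair $(a,P)$, where $a$ is one of the $2k$ addresses and $P$ is a single-qubit $X$ or $Z$ on the data. Encode it in the index register, set the address register to zero, and put the data in a $+1$ eigenstate of $P$. Let
$$H=\sum_{a,P}|a,P\rangle\langle a,P|\otimes|a\rangle\langle a|\otimes P.$$
The $3k$ strings $a_j$, $a_j'$, $a_j+a_j'$ are distinct and nonzero. Events with at most one error therefore contribute $\pm\epsilon(1-3\epsilon)^{k-1}$ to $f_C(a_j,P)$, with the sign given by the commutation of $P$ and $R_j$. This term has magnitude at least $0.7\epsilon$. Two or more errors occur with probability at most $\binom k2(3\epsilon)^2\le0.45\epsilon$. The same holds for $a_j'$ and $R_j'$. All $4kN$ signs can be chosen freely, which proves Eq. (5).

By comparison, a Clifford circuit with $k$ $T$ gates is a Clifford unitary followed by $k$ rotations $e^{\pm i\pi P/8}$. This class has pseudo-dimension at most $2n^2+3n+(2n+1)k=(2+o(1))nk$.

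***Example 2*** (Mixed inputs). If inputs may be encoded in mixed states, then for every $0<\epsilon<1/4$ and $1\le k\le4^n$, the largest pseudo-dimension is
$$\Theta\big(n^2+k\log(2\cdot4^n/k)\big).\tag{6}$$
This is proved in Appendix D. At $k=4^n$ the value is $\Theta(4^n)$. Even the class of all channels has pseudo-dimension at most $4^n$, because its functions are linear in the input state.

Finally, we specialize to margins that polynomially many measurements can resolve.

**Corollary 9.** *Fix $a>2$, and suppose that $\epsilon\le1/8$ and $n^{-a}\le\gamma\le(\epsilon/n)^2$. Then*
$$\sup_kV^*_\gamma=\Theta_a\Big(n^2+\frac{n\log^2n}{\epsilon}\Big).$$
*Thus noise raises the order of $V^*_\gamma$ exactly when $\epsilon=o(\log^2n/n)$. If $\epsilon\le1/8$ is fixed and $n^{-a}\le\gamma\le1$, then $\sup_kV_\gamma=\Theta_{a,\epsilon}(n^2)$.*

*Proof.* The first claim follows from Proposition 4 and from Theorem 8(iii) with $k=\lceil nd\rceil$. For the second, the sum in Eq. (3) is at most $(t+1)^r=2^{O((\log\log n)^2)}=o(n)$. Proposition 6 gives the lower bound. ∎

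## IV. Concluding remarks

We have shown that the monotonicity of the Rademacher complexity under compatible noise does not extend to shattering dimensions. Depolarizing noise can increase the pseudo-dimension of Clifford circuits exponentially, while Eq. (1) continues to hold on every sample. The increase occurs at small margins, and our bounds quantify how small they must be.

These results concern the worst case over encodings and observables, with ideal gates between the noise channels. We have not determined whether Theorem 8(iii) holds for all bounded observables when $\gamma>2^{-n}$. Theorem 5 confirms this for fixed noise strength and inverse-polynomial margins, but we leave the weak-noise case open.

## Appendix A: Proof of Theorem 5

*Proof.* Put $p=4\epsilon$. By Proposition 2, the noise applies the Pauli operator $P_v$ labeled by
$$v=\sum_j\zeta_j(\xi_jQ_j+\xi_j'Q_j')\in\mathbb F_2^{2n}.$$
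Here $\zeta_j$ is Bernoulli with mean $p$, the bits $\xi_j,\xi_j'$ are uniform, and all are independent. Thus $f_C(\vec x)=\mathbb E\,g_{\vec x}(v)$, where
$$g_{\vec x}(v)=\langle\psi(\vec x)|U^\dagger P_vHP_vU|\psi(\vec x)\rangle\in[-1,1].$$

We will construct a random polynomial map $v(\cdot):\mathbb F_2^t\to\mathbb F_2^{2n}$ of degree at most $r$ such that
$$\tilde f(\vec x)=2^{-t}\sum_{s\in\mathbb F_2^t}g_{\vec x}(v(s))\quad\text{satisfies}\quad\mathbb E\big(\tilde f(\vec x)-f_C(\vec x)\big)^2\le2^{1-t}\le\gamma^2/4.\tag{A1}$$

First we show that this suffices. Suppose that $m$ points are $\gamma$-shattered and that $f_C$ realizes the labeling $y$. By Eq. (A1), some realization of $\tilde f$ has mean squared error at most $\gamma^2/4$ on these points. The signs of $\tilde f(\vec x_i)-h_i$ then differ from $y$ in at most $m/4$ places. A Hamming ball of radius $m/4$ has at most $2^{5m/6}$ elements. Since $\tilde f$ is determined by $U$ and the polynomial map,
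$$2^m\le2^{2n^2+3n}\cdot2^{2n\sum_{i\le r}\binom ti}\cdot2^{5m/6}.$$
This is Eq. (3).

For $r=t$, let the values $v(s)$ be independent copies of $v$. Every map on $\mathbb F_2^t$ has degree at most $t$, and the variance is at most $2^{-t}$.

Now assume $p\le1/2$, and let $\ell=\lceil\log(t/p)\rceil=r-3$. Let $p'$ be a multiple of $2^{-\ell-t}$ with $|p'-p|\le2^{-\ell-t}$. We construct a Boolean polynomial $F_{p'}$ of degree at most $\ell+2$ that has density $p'$, meaning that it equals $1$ on a fraction $p'$ of its inputs. Write
$$2^\ell p'-t/2=q+\sum_{i=1}^t\delta_i2^{-i},\qquad q\in\mathbb Z,\quad\delta_i\in\{0,1\}.$$
Since $t\le2^\ell p\le2^{\ell-1}$, we have $0\le q\le2^\ell-t$. The polynomial $z_1$ has density $1/2$, and $1+\sum_{h<i}z_{2h-1}z_{2h}$ has density $1/2+2^{-i}$. Use $\ell$ further variables to select one of $2^\ell$ branches:

- For $i=1,\dots,t$, one branch is a polynomial of degree at most two with density $1/2+\delta_i2^{-i}$.
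- Another $q$ branches are the constant $1$.
- The remaining branches are $0$.

The resulting polynomial has the required degree and density.

Independently for each $j$, round $p$ at random to a neighboring multiple $p_j$ of $2^{-\ell-t}$, so that $\mathbb Ep_j=p$. Choose a uniformly random affine map $A_j$ from $\mathbb F_2^t$ to the domain of $F_{p_j}$, and uniformly random affine functions $\xi_j,\xi_j':\mathbb F_2^t\to\mathbb F_2$, all independently. Set
$$v(s)=\sum_jF_{p_j}(A_j(s))\big(\xi_j(s)Q_j+\xi_j'(s)Q_j'\big).$$
This map has degree at most $\ell+3=r$, regardless of $k$. Each $v(s)$ has the law of $v$, so $\tilde f$ is unbiased.

A random affine map takes independent uniform values at any two distinct points. Given $\vec p=(p_j)$, the vectors $v(s)$ are therefore pairwise independent, and the conditional variance of $\tilde f(\vec x)$ is at most $2^{-t}$.

It remains to bound the variance of the conditional mean. Expand in the orthonormal basis of the Bernoulli product measure:
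$$\mathbb E_{\xi,\xi'}\,g_{\vec x}(v)=\sum_{T\subseteq[k]}c_T\prod_{j\in T}\frac{\zeta_j-p}{\sqrt{p(1-p)}},\qquad\sum_Tc_T^2\le1.$$
The conditional mean is obtained by substituting $p_j$ for $\zeta_j$. Its variance is $\sum_{T\ne\emptyset}c_T^2\eta^{|T|}\le\eta$, where
$$\eta=\frac{\operatorname{Var}p_j}{p(1-p)}\le\frac{4^{-\ell-t}}{2p}\le2^{-t}.$$
Adding the two variances proves Eq. (A1). ∎

## Appendix B: Proof of Proposition 7

We use Theorem 1 of Mendelson and Vershynin [18]. It states that there are absolute constants $C_1,c_1>0$ such that, for any class of functions bounded by $1$, any probability measure, and any $0<\delta<1$, the class has an $L_2$ $\delta$-net of size at most $(2/\delta)^{C_1\mathrm{fat}_{c_1\delta}}$.

For $K=2^s$ and $\sigma:\mathbb F_2^s\to\{\pm1\}$, write $\hat\sigma(u)=\sum_a(-1)^{u\cdot a}\sigma(a)$.

**Lemma 10.** *There is an absolute constant $c_0>0$ such that the functions $\hat\sigma$ shatter a set $\Omega\subseteq\mathbb F_2^s$ of size at least $c_0K$, with margin $c_0\sqrt K$ and levels $|\theta_u|\le\sqrt K$.*

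*Proof.* Let $\sigma$ be uniformly random and put $z=\hat\sigma/\sqrt K$. This is an orthogonal transform of $\sigma$, so $\|z\|_2=\sqrt K$. Let $\phi_\sigma$ be $z$ with its entries clipped to $[-1,1]$.

Since $\mathbb Ez_u^2=1$ and $\mathbb Ez_u^4\le3$, Hölder's inequality gives $\mathbb E|z_u|\ge1/\sqrt3$. Using $\min\{x^2,|x|\}\ge|x|-1/4$, we obtain $\mathbb E\langle\phi_\sigma,z\rangle\ge0.3K$.

Let $\mathcal N$ be any Euclidean $0.1\sqrt K$-net of $\{\phi_\sigma\}$. By clipping, we may assume $\mathcal N\subseteq[-1,1]^K$. Massart's bound gives
$$0.2K\le\mathbb E\max_{\phi\in\mathcal N}\langle\phi,z\rangle\le\sqrt{2K\ln|\mathcal N|},$$
so $\ln|\mathcal N|\ge K/50$. By [18], the clipped functions $c_0$-shatter at least $c_0K$ points. Their levels lie in $[-1,1]$, so removing the clipping preserves the shattering inequalities. Rescaling by $\sqrt K$ finishes the proof. ∎

*Proof of Proposition 7.* We first construct a family of binary matrices $M$, with integer parameters $J$ and $N_0$. Put $b=\log B$. There are $JKB$ columns, indexed by
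$$(j,a,z)\in[J]\times\mathbb F_2^s\times\mathbb F_2^b.$$
We call the columns with a given $j$ a block. The rows are of two kinds.

- Each block has $s+b$ fixed rows. On that block they equal the coordinate functions of $(a,z)$, and elsewhere they vanish.
- There are $N_0$ variable rows. For arbitrary maps $\beta^{l,j}:\mathbb F_2^s\to\mathbb F_2^b$, row $\mu_l$ is the indicator of the columns $(j,a,\beta^{l,j}(a))$.

An input is a tuple $\tau=(l,j,i,u)\in[N_0]\times[J]\times[b]\times\Omega$. Let $\nu_\tau$ equal $u\cdot a+z_i$ on block $j$ and vanish elsewhere. It is a sum of fixed rows. Hence $\mu_l+\nu_\tau=e_\tau^{\mathsf T}M$ for distinct nonzero vectors $e_\tau$ that do not depend on the maps $\beta$.

The Hamming weights are $|\mu_l|=JK$ and $|\nu_\tau|=BK/2$. With $\sigma^{l,j,i}(a)=(-1)^{\beta^{l,j}_i(a)}$, the two supports meet in $(K-\hat\sigma^{l,j,i}(u))/2$ places. Therefore
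$$|e_\tau^{\mathsf T}M|=w_0+\hat\sigma^{l,j,i}(u),\qquad w_0=(J+B/2-1)K.$$

The $N_0Jb$ functions $\sigma^{l,j,i}$ can be chosen independently. By Lemma 10, these weights shatter all $m=N_0Jb|\Omega|$ inputs with margin $c_0\sqrt K$. The weights and the levels $w_0+\theta_u$ are at most $(J+B)K$. On this range, $w\mapsto\lambda^w$ is decreasing, with slope of magnitude at least $4\epsilon\lambda^{(J+B)K}$. It follows that
$$\text{the functions }\tau\mapsto\lambda^{|e_\tau^{\mathsf T}M|}\text{ shatter all }m\text{ inputs with margin }4c_0\epsilon\sqrt K\lambda^{(J+B)K}.\tag{B1}$$

To realize these functions by circuits, take $J=B$ and $N_0=\lfloor n/8\rfloor$, and pad $M$ with zero columns until it has $k$ columns. Use a spare qubit $0$, an index register for $\tau$, and one work qubit for each row. Since $m\le nBK\log B$, the number of qubits needed is at most
$$2+2\log n+n/8+(B+1)\log(BK)\le n.$$

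In Proposition 2, take $U=I$ and assign to each column $q$ of $M$ the anticommuting pair $(X_0X^q,Z_0)$. Encode $\tau$ in the index register, with all other qubits in $|0\rangle$, and set
$$H=\sum_\tau|\tau\rangle\langle\tau|\otimes Z^{e_\tau}.$$
Then $\|H\|\le1$ and $\|\vec\alpha\|_1\le m$. The channel for column $q$ damps $Z^{e_\tau}$ exactly when $e_\tau\cdot q=1$, so $f_C(\tau)=\lambda^{|e_\tau^{\mathsf T}M|}$. Eq. (4) now follows from Eq. (B1). ∎

## Appendix C: Proof of Theorem 8

*Proof.* The upper bounds follow from Propositions 3 and 4 and Theorem 5. Proposition 6 gives the lower bound $\Omega(n^2)$ in all three parts. It remains to obtain the second term when it is not $O(n^2)$. We use $\lambda\ge e^{-8\epsilon}$ for $\epsilon\le1/8$.

(i) Apply Proposition 7 with $B=2$ and $K$ the largest power of two not exceeding $k/4$. The margin in Eq. (4) is positive, so $V_0=\Omega(nk)$.

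(ii) Put $c'=ce^{-4}/8$. Take $B=2$, let $K$ be the largest power of two not exceeding $\min\{k/4,(c'/\gamma)^2\}$, and choose $\epsilon=1/(8K)$. The margin in Eq. (4) is at least $c'/\sqrt K\ge\gamma$, so $V_\gamma=\Omega(nK)$.

(iii) Put $L=\min\{k,d\}$. If $L\le\sqrt n$, the second term is $O(nL\log n)=O(n^2)$. Otherwise, choose first $B$ and then $K$ to be the largest powers of two satisfying
$$B\le2\min\{k/L,\,n^{1/4}\},\qquad BK\le L/64.$$
For large $n$, we have $B\ge2$, $K\ge1$, and $BK>L/128$. Also,
$$B^2K\le k,\qquad(B+1)\log(BK)\le(2n^{1/4}+1)\sqrt n\le3n/4,$$
so Proposition 7 applies.

Since $\lambda^{2BK}\ge e^{-\epsilon d/4}=\gamma^{1/4}$ and $\epsilon\ge n\sqrt\gamma$, the margin is at least $cn\gamma^{3/4}\ge\gamma$. The observable is admissible for $V^*_\gamma$ because
$$\|\vec\alpha\|_1\le nd\log n\le\gamma^{-1/2}\log^2(1/\gamma)\le1/\gamma.$$
Hence $V^*_\gamma=\Omega(nL\log B)$. If $k\le d$, this is $\Omega(nk)$, as required. If $k>d$, then $L=d$ and $1+\min\{k/d,n\}\le B^5$, which again gives the claim. ∎

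## Appendix D: Proof of Eq. (6)

*Proof.* The number $w(P)$ is half the number of operators in the multiset $\{Q_j,Q_j',Q_jQ_j'\}_{j\le k}$ that anticommute with $P$. There are therefore at most $2^{2n^2+3n}\binom{4^n+3k}{3k}$ channels, which gives the upper bound.

For the lower bound, Proposition 6 supplies the term $n^2$ and covers $k<32$. For $k\ge32$, use the matrices of Appendix B with $J=1$, $B=2$, and $K=2^s$ the largest power of two not exceeding $k/32$. Take $2n-2$ rows in total, so that
$$N_0=2n-3-s\ge2+\log(4^n/k),$$
and pad with zero columns as before.

Label the Pauli operators on the $n-1$ qubits other than qubit $0$ as $P_e$, for $e\in\mathbb F_2^{2n-2}$. For each column $q$, some Pauli operator $R_q$ on these qubits anticommutes with $P_e$ exactly when $e\cdot q=1$. Use $U=I$, the pairs $(X_0R_q,Z_0)$, the states $(I+P_{e_\tau})/2^n$, and the observable $H=m^{-1}\sum_\tau P_{e_\tau}$. Then $f_C(\tau)=\lambda^{|e_\tau^{\mathsf T}M|}/m$. By Eq. (B1), these functions shatter $m\ge c_0KN_0$ inputs. ∎
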